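# The Scale of Causal Responsibility: Intermediate Complexity for Conjunctive Queries with Arbitrary Exogenous Tuples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Salimi gave boolean conjunctive queries for which computing responsibilities is $FP^{NP(\log n)}$-complete and recognizing most responsible causes is $P^{NP(\log n)}$-complete. We show that these results are the top of a scale. Let $g$ be any nondecreasing function with $g(n)$ computable in time polynomial in $n$. We construct a boolean conjunctive query for which both problems are polynomial-time Turing equivalent to vertex cover on subcubic graphs with at most $g(n)$ edges and padding of length $n$. The query has self-joins, no constants or built-ins, and a schema that depends on $g$. The equivalence holds in data complexity and under set semantics, and the input may declare any tuples exogenous. If $PTIME\ne NP$, it follows that responsibility takes infinitely many intermediate complexities, and that its tractability is undecidable.

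## 1 Introduction

A tuple is an *actual cause* for a true query if, after some other tuples have been removed, the truth of the query hinges on that tuple. The fewer tuples that have to be removed, the higher its *responsibility*. Only *endogenous* tuples may be removed, and the *exogenous* ones form a fixed background. These notions were brought to databases by Meliou et al. [12].

Bertossi and Salimi [2] related causes to database repairs and to vertex covers, taking the endogenous/exogenous partition as part of the input. Their Theorems 2 and 3 place the computation of responsibility in $FP^{NP(\log n)}$ and the recognition of most responsible causes in $P^{NP(\log n)}$. They also show that each bound is attained by a boolean conjunctive query (BCQ) without built-ins. This leaves open what happens below these bounds.

The known classifications are dichotomies. Without self-joins, and with whole relations declared endogenous or exogenous, responsibility is tractable or $NP$-hard ([12], corrected in [6]). The case of self-joins was left open in [12]. Later work has concentrated on *resilience*, the least number of deletions that falsify a query. There are partial results for self-joins under set semantics [7, 11]. Under bag semantics there are dichotomies for self-join-free queries [11], incidence-acyclic queries [4] and digraph queries [3].

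We show that in the setting of [2] no such classification exists, unless $PTIME=NP$. Our results are in data complexity and under set semantics. They concern single BCQs without constants or built-ins, over schemas that vary with the query.

1. For every nondecreasing $g$ computable in time polynomial in its argument, there is a BCQ whose causality problems are polynomial-time Turing equivalent to a padded vertex cover problem $VC_g$. The upper bound holds for **every** partition of the input. The lower bound uses **no** exogenous tuples (Theorem 1).
2. The choice $g(n)=n$ gives back the two completeness results of [2] (Corollary 1).
3. Other choices of $g$ give the following.
   - (a) If $PTIME\neq NP$, there is an infinite, strictly descending chain of intractable responsibility problems (Theorem 2).
   - (b) Under the Exponential Time Hypothesis (ETH), for every integer $k\ge2$ there is a BCQ whose optimal running time on instances $D$ is $2^{\Theta(\log^k|D|)}$ (Theorem 3).
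   - (c) If $PTIME\ne NP$, neither the tractable nor the $NP$-hard queries are recursively enumerable (Theorem 4).

Arbitrary partitions are the main difficulty. The input can omit or protect any tuple of any gadget, so the upper bound cannot count on a particular tuple being present or deletable. Moreover, a query without built-ins cannot say that two constants differ. The central gadget, in Section 3, enforces a key constraint by counting deletions. It lets two paths share a record, and it keeps them independent whichever tuples are omitted or protected.

Several ingredients are borrowed. Replacing the edges of a vertex cover instance by paths of gadgets is standard for resilience [1, 7, 11]. Encoding machine computations to exclude a dichotomy follows Feder and Vardi [5], and the diagonalization is Ladner's [10]. Checking computation histories with a multi-head automaton is classical [13].

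Section 2 fixes notation. Section 3 turns deletion problems for certain unions of BCQs into cut problems. Section 4 controls the graphs that arise, and Section 5 replaces the union by a single BCQ. Section 6 contains the complexity results, and Section 7 discusses their scope.

## 2 Preliminaries

An instance is a finite set of ground atoms, called tuples. A BCQ is an existentially closed conjunction of atoms, here always without constants or built-ins. All predicates have positive arity. A *match* of a union of BCQs in $D$ is the image of one of its disjuncts under a homomorphism into $D$. We write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$.

### 2.1 Causality and responsibility

Let $D=D^n\cup D^x$ be partitioned into endogenous and exogenous tuples. A *contingency set* for $t\in D^n$ is a set $\Gamma\subseteq D^n$ with $D\setminus\Gamma\models Q$ and $D\setminus(\Gamma\cup\{t\})\not\models Q$. The *responsibility* $\rho_D(t)$ is $1/(1+|\Gamma|)$ for a smallest such $\Gamma$, and is $0$ if there is none.

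For a fixed $Q$, the four *causality problems* we consider are those of [2]:

- computing $\rho_D(t)$;
- $\mathcal{RDP}(Q)$, deciding whether $\rho_D(t)>v$ for a given $v\in\{0,1,\frac12,\frac13,\dots\}$;
- computing the highest responsibility in $D$;
- $\mathcal{MRCDP}(Q)$, deciding whether $\rho_D(t)$ is positive and highest.

### 2.2 Deletion sets

For a set $X\subseteq D$ of *protected* tuples, let
$$res(Q,D,X)=\min\{|\Gamma| : \Gamma\subseteq D\setminus X,\ D\setminus\Gamma\not\models Q\},$$
with $\min\emptyset=\infty$. The sets $\Gamma$ in this expression are *deletion sets*. We omit $X$ when it is empty. The following facts are known [2, 12].

**Lemma 1.** Let $D\models Q$ and $t\in D^n$, and read $1/\infty$ as $0$.

(a) $\rho_D(t)=1/(1+r)$, where $r$ is the minimum of $res(Q,D\setminus\{t\},D^x\cup(W\setminus\{t\}))$ over the matches $W$ that contain $t$.

(b) The highest responsibility is $1/res(Q,D,D^x)$. Every member of a minimum deletion set attains it.

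*Proof.* A set $\Gamma\subseteq D^n$ is a contingency set for $t$ iff $\Gamma\cup\{t\}$ is a deletion set and $\Gamma$ avoids some match containing $t$. This gives (a) and the upper bound in (b). If $t$ lies in a minimum deletion set, the rest of that set is a contingency set for $t$. $\Box$

### 2.3 Vertex covers and complexity classes

For a graph $G$, let $\|G\|$ be its number of edges and $vc(G)$ the size of a minimum vertex cover. A graph is *subcubic* if its degrees are at most three. The classes $P^{NP(\log n)}$ and $FP^{NP(\log n)}$ allow polynomial time and logarithmically many calls to an $NP$ oracle. Besides the $NP$-completeness of vertex cover, we use three results.

- **(F1)** Computing $vc(G)$ is $FP^{NP(\log n)}$-complete under metric reductions [9].
- **(F2)** Deciding $vc(G)\le vc(H)$ is $P^{NP(\log n)}$-complete under many-one reductions [14].
- **(F3)** Under ETH, vertex cover has no $2^{o(\|G\|)}$ algorithm [8].

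All of these hold for subcubic graphs, by a standard transformation. Replace a vertex of degree at least four by a path $v_1,w,v_2$, giving two of its edges to $v_1$ and the others to $v_2$. This raises $vc$ by exactly one, and $O(\|G\|)$ such steps make $G$ subcubic. For (F2), add isolated edges to equalize the two offsets.

**Definition 1.** A function $g:\mathbb N\to\mathbb N$ is *admissible* if it is nondecreasing and $g(n)$ is computable in time polynomial in $n$. For such a $g$,
$$VC_g=\{(G,k,1^n) : G\text{ is subcubic},\ \|G\|\le g(n),\ vc(G)\le k\}.\qquad\Box$$

## 3 Cut Problems From Tuple Deletions

In this section we define unions of BCQs whose deletion problems are cut problems. The edges of the cut problem always obey a key constraint, although nothing is assumed about the instance.

### 3.1 Track systems

We use auxiliary atoms that do not belong to the database schema. Ground atoms over certain *state predicates* are called *configurations*. Two of the state predicates are $Start(e,\bar a,\bar b)$ and $Stop(e,\bar a,\bar b)$, where $\bar a$ and $\bar b$ are quadruples.

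**Definition 2.** A *track system* is a finite set of *crossing types*. A type has a list $\bar z$ of variables and the following data, all of whose arguments are variables from $\bar z$:

- an atom, its *key*;
- an ordered pair of state atoms, its *main edge*;
- optionally another such pair, its *side edge*.

A *crossing* is a type together with values for $\bar z$. It has a ground key, and its edges join configurations. $\Box$

**Definition 3.** A *layout* is a pair $(M,S)$ of finite sets of crossings, where the members of $S$ have side edges, such that
$$\kappa\in M,\quad \kappa'\in M\cup S,\quad key(\kappa)=key(\kappa')\quad\Longrightarrow\quad\kappa=\kappa'.\tag{1}$$
Its *graph* is the directed multigraph formed by the main edges of $M$ and the side edges of $S$. The layout is *full* if $S$ consists of exactly those members of $M$ that have a side edge. $\Box$

For a $0/1$ labeling $\xi$ of configurations, $cut(\xi)$ is the number of edges $\gamma\to\gamma'$ in this graph with $\xi(\gamma)=1$ and $\xi(\gamma')=0$.

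### 3.2 The associated union of conjunctive queries

The database schema provides the following tuples. It uses separate predicates for each crossing type and each key predicate.

- A crossing $\kappa$ has eight *main tuples*, the *$I$-group* $I_1(\kappa),\dots,I_4(\kappa)$ and the *$O$-group* $O_1(\kappa),\dots,O_4(\kappa)$. If it has a side edge, it also has two *side tuples* $I_0(\kappa)$ and $O_0(\kappa)$. The arguments of all these tuples are the values of $\bar z$.
- A ground key $k$ has four *key tuples* $K^I_1(k),K^I_2(k),K^O_1(k),K^O_2(k)$.
- A quadruple $\bar a$, also called a *junction*, has a tuple $J(\bar a)$.

Certain sets of tuples are *ports*:

- For a main edge $\gamma\to\gamma'$, the $I$-group is an *entry* at $\gamma$ and the $O$-group is an *exit* at $\gamma'$.
- For a side edge $\gamma\to\gamma'$, the set $\{I_0(\kappa)\}$ is an entry at $\gamma$ and $\{O_0(\kappa)\}$ is an exit at $\gamma'$.
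- $\{J(\bar a)\}$ is an exit at each $Start(e,\bar a,\bar b)$, and $\{J(\bar b)\}$ is an entry at each $Stop(e,\bar a,\bar b)$.

The union $U$ associated with the track system has the following matches:

- **(U1)** any six main tuples of one crossing;
- **(U2)** a $K^I$-tuple of $key(\kappa)$ with a member of the $I$-group of $\kappa$, and likewise for $K^O$ and the $O$-group;
- **(U3)** a $K^I$-tuple and a $K^O$-tuple of the same key;
- **(U4)** both side tuples of a crossing with three members of one of its groups;
- **(U5)** all tuples of an exit and all tuples of an entry at the same configuration.

Finitely many BCQs define these matches. For (U5), rename two port types apart and unify their state atoms.

Call a BCQ *simple* if no predicate occurs twice in it and its atoms fall into at most two classes, with a common argument list within each class. Every disjunct of $U$ is simple.

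**Example 1.** Take the eight main tuples of one crossing and its four key tuples. Without key tuples, five tuples can be kept, and this can be done without completing a port. Six can be kept in exactly two ways: the $K^I$-tuples with the $O$-group, or the $K^O$-tuples with the $I$-group. Thus forbidding both ports costs one extra deletion.

Now add a tuple $I_1(\kappa')$ of a second crossing with the same key. Keeping the $K^I$-tuples no longer gains anything, and the two ports cease to interact. $\Box$

For an instance $E$, let $E_J$ be its set of $J$-tuples. A set $Z\subseteq E_J$ and a labeling $\xi$ are *compatible* if, wherever $\xi$ is defined,
$$J(\bar a)\in Z\Rightarrow\xi(Start(e,\bar a,\bar b))=1,\qquad J(\bar b)\in Z\Rightarrow\xi(Stop(e,\bar a,\bar b))=0.$$

**Proposition 1.** (a) Given $X\subseteq E$ with $X\not\models U$, one can compute in polynomial time a layout $(M,S)$ with $|M|\le|E|$, a set $C$ of configurations that includes its vertices, and a function $u$, such that
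$$res(U,E,X)=\min_{Z,\xi}\big(|E_J\setminus Z|+u(\xi)+cut(\xi)\big).\tag{2}$$
The minimum is over compatible pairs with $X\cap E_J\subseteq Z\subseteq E_J$ and $\xi:C\to\{0,1\}$. The function $u$ is an integer plus a sum of *unary terms*, each depending on one value $\xi(\gamma)$ and taking values in $\mathbb Z\cup\{\infty\}$.

(b) Let $(M,S)$ be a full layout. Let $E$ consist of all main, side and key tuples of its crossings and finitely many $J$-tuples, and let $X=\emptyset$. Then (2) holds for this layout with $u=6|M|+|S|$.

*Proof.* **Step 1: normalization.** Remove every tuple that forms a match of (U2) or (U3) with a protected tuple. Such a tuple is unprotected and belongs to every deletion set. Protected key tuples now belong to no match, and we discard them at no cost.

Next, suppose both side tuples of a crossing are protected. By (U4), at most two tuples of each of its groups can be kept. Exchanging two present tuples of a group preserves the set of matches. So we may remove arbitrary unprotected tuples until each of its groups has at most two.

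The removals are charged to the constant in $u$. Call a crossing *large* if one of its groups still has at least three tuples. We now have three properties:

- No key tuple is protected.
- If a $K^I$-tuple is present, no $I$-group with that key has a protected tuple. The same holds for $K^O$ and $O$-groups.
- A large crossing has at most one protected side tuple.

**Step 2: labelings.** Let $C$ consist of the endpoints of the edges of all crossings that have a tuple in $E$. Given $\xi$, call the entries at $\gamma$ *closed* if $\xi(\gamma)=1$, and the exits at $\gamma$ *closed* if $\xi(\gamma)=0$. Other ports are *open*.

A subinstance avoids (U5) iff, for some $\xi$, it contains no closed port entirely. For $J$-tuples this condition is compatibility. Labelings that close a port contained in $X$ are excluded by unary terms with value $\infty$. Fix any other labeling.

The matches (U1)–(U4) never involve two different keys. We can therefore maximize the number of kept tuples for each key separately. Fix a key.

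**Step 3: keeping no key tuple.** The crossings with this key are now independent. Let such a crossing $\kappa$ have $i$ tuples in its $I$-group and $o$ in its $O$-group. Put $i'=\min(i,3)$ if the $I$-group is closed, and $i'=i$ otherwise. Define $o'$ in the same way.

Let $\sigma$ be the largest number of side tuples that can be kept, respecting $X$ and the closed ports, and keeping at most one if $\kappa$ is large. It is well defined by Step 1. We claim that the optimum for $\kappa$ is
$$\min(i'+o',5)+\sigma.\tag{3}$$

This value is attained, because the protected main tuples respect the bounds $i'$, $o'$ and $5$. To exceed it, a large crossing would have to keep both side tuples, which gains one tuple. By (U4) it then keeps at most $\min(i,2)+\min(o,2)$ main tuples. For a large crossing this number is less than both $i'+o'$ and $5$. The gain is therefore lost, and (3) follows.

The first summand of (3) is unary or constant. Indeed, $i'$ and $o'$ both vary with $\xi$ only if $i=o=4$, and then the summand equals $5$.

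Put $\kappa$ in $S$ if it is large and both its side tuples are present and unprotected. In that case $\sigma=0$ if both side ports are closed, and $\sigma=1$ otherwise. So $\sigma$ is $1$ minus the contribution of the side edge to $cut(\xi)$. In every other case $\sigma$ is constant or a sum of unary terms.

**Step 4: keeping key tuples.** Let $q\le2$ be the number of $K^I$-tuples present. Suppose $q\geq1$ and we keep them. Then the $K^O$-tuples and all $I$-groups with this key must be deleted, which Step 1 permits. Put
$$\lambda_\kappa=\min(i'+o',5)-o'=\min(i',5-o')\ge0.$$

If $\kappa$ is not large, or if $o\ge3$, its optimum becomes $o'+\sigma$, by the argument of Step 3. It then loses exactly $\lambda_\kappa$ compared with (3).

Otherwise $i\ge3$ and $o\le2$, so $\lambda_\kappa\ge3$. The crossing regains at most one side tuple, and so loses at least two tuples. In the presence of such a crossing, keeping the $K^I$-tuples brings no improvement.

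In all cases, including $q=0$, the improvement available from the $K^I$-tuples is therefore
$$T^I=\Big(q-\sum_\kappa\lambda_\kappa\Big)^+.$$
Define $T^O$ symmetrically. The optimum for the key is the sum of the values (3) plus $\max(T^I,T^O)$.

**Step 5: the key constraint.** We have $\lambda_\kappa=0$ if $i=0$, and $\lambda_\kappa\ge1$ otherwise. Hence $T^I$ is constant unless exactly one crossing $\kappa$ with this key has a nonempty $I$-group.

For that crossing, $\lambda_\kappa$ is constantly $1$ if $i=1$. If $i\ge2$, then $\lambda_\kappa=1$ when $o'=4$, and $\lambda_\kappa\ge2$ otherwise. Thus $T^I$ can be nonconstant only if $q=2$, $i\ge2$ and $o=4$. It is then $1$ when the $O$-group of $\kappa$ is open, and $0$ when that group is closed. The symmetric statement holds for $T^O$.

If at most one of $T^I,T^O$ is nonconstant, their maximum is unary or constant. If both are nonconstant, they refer to the same crossing $\kappa$, and **no other crossing with this key has a main tuple**. In this case put $\kappa$ in $M$. The maximum is then $1$ minus the contribution of its main edge to $cut(\xi)$.

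Every crossing in $M\cup S$ has a main tuple, so (1) holds and $|M|\le|E|$. Passing from kept tuples to deleted tuples gives (2).

For (b), each crossing is alone at its key, and the construction returns the given layout. Apart from the cut terms, each member of $M$ loses six of its twelve main and key tuples, and each member of $S$ loses one side tuple. $\Box$

## 4 Small Graphs From Machine Computations

Fix an admissible $g$. We design a track system in which a path from $Start$ to $Stop$ certifies that the surrounding graph is small.

### 4.1 A verification program

**Lemma 2.** From a polynomial-time machine for $g$ one can construct a one-way two-head finite automaton $\mathcal A$, whose alphabet contains $1$ and an end symbol $\dashv$, with two properties.

(a) If $\mathcal A$ accepts a word $w$ whose maximal prefix of $1$s has length $N$, then $N\le g(|w|)$.

(b) Given $1^n$ and $1^N$ with $N\le g(n)$, an accepted word with exactly $N$ leading $1$s can be computed in polynomial time.

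*Proof.* Take a polynomial-time one-tape machine that accepts $1^N0^n$ iff $N\le g(n)$. Let $\mathcal A$ accept the words
$$1^N\#C_0\#\cdots\#C_T\dashv,$$
where $C_0,\dots,C_T$ is an accepting computation on some input $1^N0^n$, with its tape descriptions padded to a common length.

The heads first compare the prefix with $C_0$. They then advance one tape description apart and check each transition through a window of constant size. Since $|w|\ge n$ and $g$ is nondecreasing, (a) holds. Running the machine gives (b). $\Box$

A *record* is a ground atom $Rec_\ell(x,d,y)$. It has a letter $\ell$ of $\mathcal A$, an *address* $x$, a *datum* $d$ and a *successor address* $y$. A *list from $x$* is a sequence of records that begins at address $x$, follows successor addresses, and ends at its first letter $\dashv$. Its *directory* is the sequence of data in its maximal prefix of $1$s.

A *wire* is a tuple $\omega=(e,\bar a,\bar b)$, with *name* $e$ and *ends* $\bar a=(a_0,\dots,a_3)$ and $\bar b=(b_0,\dots,b_3)$.

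A *program* is a finite set of rules, each leading from one state atom to another. A rule is marked *read* or *write*, and carries a record atom and an *index* $s\in[27]$. All arguments are variables. Repeated variables express copying and equality tests, and variables absent from the source atom are guessed. Every state atom begins with the nine arguments of a wire, which rules leave unchanged. A *move* is a ground instance of a rule.

Our program starts in $Start(\omega)$ and has four stages.

1. Test that $e\in\{a_1,a_2,a_3\}$ and $e\in\{b_1,b_2,b_3\}$. Guess a list from $e$, and write each of its records 27 times in succession, once with each index.
2. Read along the leading $1$s of the list from $e$ up to one whose datum is $e$.
3. For each $f$ among $a_1,a_2,a_3,b_1,b_2,b_3$, read the lists from $e$ and from $f$ in alternation, and test that their directories are equal.
4. Simulate $\mathcal A$ on the letters of the list from $e$, with one pointer for each head. If it accepts, enter $Stop(\omega)$.

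A read may use any index. It guesses a record at the address held by a pointer and advances that pointer. No pointer is followed beyond $\dashv$, and no rule leaves $Stop$. The stages need only finite control, a fixed number of registers and positive equality tests, so finitely many rules express them.

The program itself does not force a read to return what was written. This is done by condition (1).

### 4.2 From the program to a track system

For each rule we add a state predicate that holds the wire and all variables of the rule. This gives a configuration $Pend(m)$ for each move $m$, from which $m$ can be recovered. Let $src(m)$ and $tgt(m)$ be the source and target of $m$. There are three kinds of crossings.

| Crossing | Key | Main edge | Side edge |
|---|---|---|---|
| $Sel(m)$ | $src(m)$ | $src(m)\to Pend(m)$ | none |
| $Tr(m)$ | $Addr_s(x)$ | $Pend(m)\to tgt(m)$ | none |
| $Tr(m,m')$ | $Addr_s(x)$ | $Pend(m)\to tgt(m)$ | $Pend(m')\to tgt(m')$ |

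In the first row $m$ is any move. In the other two, $m$ is a write with index $s$ and address $x$. The move $m'$ is a read with the same index and the same record, possibly of another wire. Unifying the record atoms of pairs of rules gives finitely many crossing types.

Every edge joins two configurations of the same wire. Call $\omega$ *live* in a layout if $Start(\omega)$ and $Stop(\omega)$ are connected in its graph, ignoring directions. We regard the live wires as the edges of a multigraph on junctions.

**Proposition 2.** (a) In any layout $(M,S)$, each junction is an end of at most three live wires. Each connected component of the multigraph of live wires has at most $g(|M|)$ edges.

(b) Given $1^n$ and a subcubic $G$ with $\|G\|\le g(n)$, one can compute in polynomial time distinct junctions $\bar a_v$ for the non-isolated vertices of $G$, and a full layout. The graph of this layout consists of vertex-disjoint directed paths, one from $Start(e,\bar a_v,\bar a_w)$ to $Stop(e,\bar a_v,\bar a_w)$ for each edge $e=vw$.

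*Proof.* (a) Each configuration has at most one out-neighbor. For a program configuration this follows from (1), applied to the $Sel$-crossings. For $Pend(m)$ the only possibility is $tgt(m)$. Also, $Stop(\omega)$ has no out-neighbor.

Consequently, the set of configurations with a directed path to $Stop(\omega)$ is closed under edges in both directions. A live wire thus has a directed path from $Start(\omega)$ to $Stop(\omega)$. This path is a run of the program in which every move $m$ is *enabled*, meaning that the graph contains an edge $Pend(m)\to tgt(m)$.

Let $m$ be an enabled write with index $s$ and address $x$. It comes from a crossing in $M$ with key $Addr_s(x)$. By (1), it is the only enabled write with this index and address, and every enabled read with this index and address carries the record of $m$.

Call a record *stored* if it has an enabled write with each of the 27 indices. Distinct stored records have distinct addresses, and there are at most $|M|$ of them. An enabled read at the address of a stored record returns that record.

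Let $\omega$ be live, with name $e$. Stage 1 stores a list from $e$, so every live wire reads this list correctly. Its addresses are distinct, since a repetition would make $\dashv$ occur before the end. By Stages 2 and 4 and Lemma 2(a), its directory contains $e$ and has length at most $g(|M|)$.

Two live wires with the same name $e$ both make an enabled write with index $1$ at address $e$. These writes are the same move, so the wires coincide. Together with the test in Stage 1, this gives the degree bound.

Finally, suppose live wires named $e$ and $e'$ share an end. Then $e'$ is one of the six names examined in Stage 3 of the first wire. Both lists are stored, so their directories are equal. All wires of a component therefore have the same directory, and it contains all their names.

(b) Let $N=\|G\|$, and take the word given by Lemma 2(b). For each edge $e$, form a list from $e$ that spells this word, with all other addresses fresh. Let its first $N$ data enumerate the edges of $G$ in one fixed order. Put $\bar a_v=(v,e_1,e_2,e_3)$, listing the edges at $v$, with repetitions if necessary. Orient the edges arbitrarily.

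For each edge the program has a successful run on these lists. Every move advances a pointer, a write index or a stage, so no configuration repeats.

A record is read at most $1+6+2=9$ times as part of a wire's own list. It is read at most $18$ times as part of a list from some $f$ in Stage 3: an edge name occurs in two junctions, at most three times in each, and each junction has at most three wires. We can therefore give distinct indices to all reads of a record.

Let $M$ contain $Sel(m)$ for every move of these runs. For each write $m$, add $Tr(m,m')$ if some read $m'$ has its record and index, and add $Tr(m)$ otherwise. All keys are distinct, and the resulting full layout has the required graph. $\Box$

### 4.3 Deletion sets and vertex covers

Let $U_g$ be the union associated with this track system.

**Proposition 3.** (a) For arbitrary $X\subseteq E$, the value $res(U_g,E,X)$ is computable in polynomial time with nonadaptive queries to $VC_g$ that have padding $1^{|E|}$.

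(b) Given $1^n$ and a subcubic $G$ with $\|G\|\le g(n)$, one can compute in polynomial time $E$ and $b$ such that $res(U_g,E)=b+vc(G)$.

*Proof.* (a) If $X\models U_g$, the answer is $\infty$. Otherwise apply Proposition 1(a).

Each connected component $L$ of the layout graph, taken on the vertex set $C$, belongs to one wire $(e,\bar a,\bar b)$. Let $\alpha,\beta\in\{0,1\}$ indicate whether $J(\bar a)\in Z$ and whether $J(\bar b)\in Z$. Minimizing the terms of $u+cut$ on $L$, subject to compatibility, is a minimum cut computation. Let $f_L(\alpha,\beta)$ be its value. This function is nondecreasing, and it depends on both arguments only if the wire is live. Moreover,
$$f_L(1,0)+f_L(0,1)\le f_L(1,1)+f_L(0,0).\tag{4}$$
To see this, take optimal labelings $\xi$ for $(1,1)$ and $\xi'$ for $(0,0)$. Then $\xi\vee\xi'$ is feasible for $(1,0)$, the labeling $\xi\wedge\xi'$ is feasible for $(0,1)$, and $u+cut$ is submodular.

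It remains to minimize $|E_J\setminus Z|+\sum_Lf_L$ over the sets $Z$ that contain $Z_0=X\cap E_J$. All $f_L$ are finite at $Z_0$, because $X\not\models U_g$.

Call an unprotected $J$-tuple *costly* if adding it alone to $Z_0$ increases some $f_L$. By (4), dropping it from any $Z$ of finite cost lowers that $f_L$ by at least one. So some optimal $Z$ has no costly tuple.

Let $G$ be the graph on the remaining unprotected $J$-tuples, with an edge for each pair whose addition to $Z_0$ increases some $f_L$. Keeping an independent set of $G$ increases no $f_L$. Keeping both ends of an edge costs at least one, which is as much as deleting one end. Hence the minimum is $vc(G)$ plus a number computable in polynomial time.

Every edge of $G$ comes from a live wire. By Proposition 2(a), $G$ is subcubic and each of its components has at most $g(|E|)$ edges. We query $VC_g$ for each component and each threshold.

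(b) Apply Proposition 1(b) to the layout of Proposition 2(b) and the tuples $J(\bar a_v)$. For a fixed $Z$, the least contribution of a path to the cut is one if both its $J$-tuples are in $Z$, and zero otherwise. Thus (2) equals $6|M|+|S|+vc(G)$. $\Box$

## 5 Single Queries From Unions

We now replace a union by one BCQ. The database is divided into layers. Falsifying the new query will require either falsifying the whole union in one layer, or solving an easy problem in each of several layers.

**Proposition 4.** Let $U=Q_1\vee\dots\vee Q_m$, with $m\ge2$ and every $Q_i$ simple. One can construct a BCQ $U^*$ with the following properties.

(a) For arbitrary $X\subseteq D$, the value $res(U^*,D,X)$ is computable in polynomial time from nonadaptively chosen values $res(U,E,X')$ with $|E|\le|D|$.

(b) From $E$ one can compute in polynomial time an instance $E^*$ with $res(U^*,E^*)=res(U,E)$.

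(c) $res(U^*,\cdot)$ is additive over instances that share no constants.

*Proof.* We first note that $res(Q_i,E,X)$ is computable in polynomial time. The ground copies of the atom classes of $Q_i$ are pairwise disjoint, and destroying one costs $1$ or $\infty$. With one class, all copies must be destroyed. With two classes we choose, for each value of the shared variables, whether to destroy all copies of the first class or all copies of the second.

**The query.** Take a prime $p>2^{m+1}$ and put $s_j=2^j$ for $j\in[m]$. The differences $s_j-s_{j'}$ with $j\ne j'$ are pairwise distinct modulo $p$, so the $s_j$ form a Sidon set. For $r\in\mathbb Z_p$ let
$$B_r=(\mathbb Z_p\times[m])\setminus\{(r+s_j,\,i): i,j\in[m],\ i\ne j\}.$$

Give every predicate $p$ additional leading arguments. For a $p$-tuple $\bar y$, let $\bar y^k$ be its cyclic shift by $k$. Let $Q_i[\bar y^k]$ be a copy of $Q_i$, with its own quantified variables, in which every atom has the prefix $\bar y^k$. Define
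$$U^*=\exists\bar y\bigwedge_{(k,i)\in B_0}Q_i[\bar y^k].$$

All prefixes in a match belong to one orbit under cyclic shifts. Hence $res$ is additive over orbits, which gives (c).

**One orbit.** The tuples with a given prefix, with that prefix removed, form a *layer*. Since $p$ is prime, an orbit has one layer or $p$ layers. On an orbit with one layer, $U^*$ amounts to $Q_1\wedge\dots\wedge Q_m$, and it is enough to falsify the cheapest $Q_i$.

Consider an orbit with layers $D_k$ and protected parts $X_k$, for $k\in\mathbb Z_p$. The query holds on it iff, for some $r$, we have $D_k\models Q_i$ for all $(k,i)\in B_r$. Call $F\subseteq\mathbb Z_p\times[m]$ a *transversal* if it meets every $B_r$. Falsifying $U^*$ means choosing a transversal $F$ and falsifying $Q_i$ in $D_k$ for each $(k,i)\in F$.

Each *row* $\{k\}\times[m]$ is a transversal. Call a transversal *thin* if it has at most one element in each row. We claim that every transversal $F$ is a row or contains a thin transversal.

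Suppose $F$ lies within row $k$. The set $B_{k-s_i}$ meets that row only in $(k,i)$, so $F$ is the whole row.

Suppose instead that $F$ meets two rows $k\ne k'$. If $B_r$ contains neither row entirely, then $k-r=s_j$ and $k'-r=s_{j'}$ for some $j\ne j'$. By the Sidon property this happens for at most one $r$. If there is such an $r$, choose an element of $F\cap B_r$. Then add one element of $F$ from each of the rows $k,k'$ that is not yet represented. The result is a thin transversal.

The cost of the orbit is therefore
$$\min\Big\{\min_k res(U,D_k,X_k),\ \min_{F\text{ thin}}\sum_{(k,i)\in F}res(Q_i,D_k,X_k)\Big\}.\tag{5}$$
The number of thin transversals is a constant, which proves (a).

For (b), use one orbit with $p$ layers. Put $E$ in layer $0$. In each other layer put $|E|+1$ disjoint copies of the canonical instance of each $Q_i$. Since $m\ge2$, no thin transversal lies within row $0$. Every option in (5) other than row $0$ thus costs more than $|E|$. $\Box$

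## 6 Complexity Results

**Theorem 1.** From a polynomial-time machine for an admissible $g$, one can construct a schema and a BCQ $Q_g$, without constants or built-ins, with the following properties.

(a) On instances $D=D^n\cup D^x$ with an arbitrary partition, the four causality problems for $Q_g$ are solvable in polynomial time with nonadaptive queries to $VC_g$. The padding of these queries has length at most $|D|$.

(b) Let $1^n$ and subcubic graphs $G,H$ with $\|G\|,\|H\|\le g(n)$ be given. One can compute in polynomial time an instance $D$ with $D^x=\emptyset$, a tuple $t$ and an integer $b\ge1$ such that
$$\rho_D(t)=\frac1{b+vc(G)},\qquad\max_{t'}\rho_D(t')=\frac1{b+\min(vc(G),vc(H))}.$$

(c) Each of the four problems is polynomial-time Turing equivalent to $VC_g$. This holds both for arbitrary partitions and for inputs with $D^x=\emptyset$.

*Proof.* Let $Q_g$ be the conjunction of two copies of $U_g^*$, with disjoint variables and over disjoint schemas. On any instance, $res$ for $Q_g$ is the smaller of the values of $res$ for the two copies.

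(a) By Lemma 1(a), all responsibilities are determined by polynomially many values $res(Q_g,D\setminus\{t\},X)$. Propositions 4(a) and 3(a) compute these values for arbitrary $X$.

(b) Propositions 3(b) and 4(b) give instances $D_G$ and $D_H$ on which $res(U^*_g,\cdot)$ exceeds $vc(G)$ and $vc(H)$, respectively, by known amounts.

Fix an inclusion-minimal instance $W$ that satisfies $U_g^*$. By Proposition 4(c), adding a copy of $W$ on fresh constants raises $res$ by one, and each tuple of that copy lies in a minimum deletion set. Add at least one copy to each of $D_G$ and $D_H$, so that both offsets become the same number $b$. Let $t$ belong to a copy added to $D_G$.

Let $D$ consist of $D_G$ over the first schema and $D_H$ over the second. A contingency set for $t$ must leave the second conjunct true and, together with $t$, falsify the first. A minimum deletion set of $D_G$ containing $t$ provides a smallest one. This gives the first equation, and Lemma 1(b) gives the second.

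(c) One direction is (a). For the other, take an input $(G,k,1^n)$. We reject it if $G$ is not subcubic or $\|G\|>g(n)$, and we may assume $k\le\|G\|$.

Apply (b) with $H=G$. Each of the two displayed values determines $vc(G)$, and $vc(G)\le k$ iff $\rho_D(t)>1/(b+k+1)$. For $\mathcal{MRCDP}$, take instead $H$ to be a matching with $k$ edges. Then $t$ is a most responsible cause iff $vc(G)\le k$. $\Box$

The completeness results of [2] correspond to one choice of $g$.

**Corollary 1.** For $g(n)=n$, computing responsibilities for $Q_g$ is $FP^{NP(\log n)}$-complete, and $\mathcal{MRCDP}(Q_g)$ is $P^{NP(\log n)}$-complete.

*Proof.* Membership holds for every BCQ [2, Theorems 2(a) and 3(a)]. Hardness follows from Theorem 1(b), (F1) and (F2). $\Box$

### 6.1 Intermediate complexity

**Theorem 2.** Suppose $PTIME\ne NP$. There are BCQs $Q^{(0)},Q^{(1)},\dots$, without constants or built-ins, whose causality problems are not solvable in polynomial time and have strictly decreasing polynomial-time Turing degrees. For $j\ge1$, the problem $\mathcal{RDP}(Q^{(j)})$ is in $NP$, but is neither in $PTIME$ nor $NP$-hard.

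*Proof.* Suppose $g$ is admissible and $VC_g\notin PTIME$. Following Ladner [10], we construct an admissible $g'\le g$ such that $VC_{g'}\notin PTIME$ and $VC_g$ does not Turing reduce to $VC_{g'}$.

Let $M_0,M_1,\dots$ be an effective list of the clocked polynomial-time oracle machines. Start in phase $0$ with $g'(0)=0$. Once $g'(0),\dots,g'(n)$ are defined, proceed as follows.

- In phase $2i$, set $g'(n+1)=g(n+1)$. Search for $n$ steps for an input on which $M_i$, with the empty oracle, disagrees with $VC_{g'}$.
- In phase $2i+1$, set $g'(n+1)=g'(n)$. Search for $n$ steps for an input on which $M_i$, with oracle $VC_{g'}$, disagrees with $VC_g$.

Each search goes through the inputs in a fixed order and decides vertex cover by brute force. It meets only paddings of length at most $n$, for which $g'$ is already tabulated. When a search succeeds, the next phase begins. The function $g'$ is admissible and satisfies $g'\le g$.

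If phase $2i$ never ended, $M_i$ would decide $VC_{g'}$, and $g'$ would eventually equal $g$. Testing $\|G\|\le g(n)$ and lengthening the padding would then put $VC_g$ in $PTIME$.

If phase $2i+1$ never ended, $g'$ would be bounded. Then $VC_{g'}$ would be in $PTIME$, and so would $VC_g$, by way of $M_i$.

Hence every phase ends, and $g'$ has both properties. Since $g'\le g$, the problem $VC_{g'}$ reduces to $VC_g$.

Iterate this construction from $g(n)=n$ and apply Theorem 1(c). For $j\ge1$, $NP$-hardness would contradict the strict descent. Membership of $\mathcal{RDP}$ in $NP$ follows by guessing a contingency set. $\Box$

**Theorem 3.** For every integer $k\ge2$ there is a BCQ, without constants or built-ins, whose causality problems are solvable in time $2^{O(\log^k|D|)}$ for arbitrary partitions. Under ETH, none of them is solvable in time $2^{o(\log^k|D|)}$, even when $D^x=\emptyset$.

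*Proof.* Take $g(n)=\lfloor\log_2(n+1)\rfloor^k$. Answering the queries of Theorem 1(a) by brute force gives the upper bound.

For a subcubic graph with $\ell$ edges, take $n=2^{\lceil\ell^{1/k}\rceil}$. The reductions in Theorem 1(c) take time $2^{O(\ell^{1/k})}$, and produce instances of at most that size. A $2^{o(\log^k|D|)}$ algorithm would then solve vertex cover in time $2^{o(\ell)}$, contrary to (F3). $\Box$

### 6.2 Recognizing tractable queries

**Theorem 4.** Suppose $PTIME\ne NP$, and fix one of the four causality problems. Consider BCQs without constants or built-ins, over arbitrary schemas. The set of queries for which the problem is solvable in polynomial time is not recursively enumerable. Neither is the set of queries for which it is $NP$-hard.

*Proof.* Let a Turing machine halt on the empty input after $T\in\mathbb N\cup\{\infty\}$ steps. Put $g_1(n)=n$ if $T\le n$, and $g_1(n)=0$ otherwise. Put $g_2(n)=\min(n,T)$. Both functions are admissible, and machines for them can be computed from the given one.

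The problem $VC_g$ is in $PTIME$ when $g$ is bounded, and is $NP$-hard when $g(n)=n$ for all large $n$. By Theorem 1, $Q_{g_1}$ is tractable iff $T=\infty$, and $Q_{g_2}$ is $NP$-hard iff $T=\infty$. So the complement of the halting problem reduces to both sets. $\Box$

## 7 Discussion and Conclusions

### 7.1 Endogenous repairs

The negation of $Q_g$ is a single denial constraint. Minimum deletion sets that avoid $D^x$ are the complements of its largest *endogenous repairs* in the sense of [2]. By Lemma 1(b) and Theorem 1, computing the size of these repairs is also polynomial-time Turing equivalent to $VC_g$.

### 7.2 Hardness certificates

Hardness of deletion problems is often shown by a finite, mechanically checkable gadget, such as the independent join paths of [7, 11]. By Theorem 4, no sound system of such certificates covers all BCQs with $NP$-hard responsibility, unless $PTIME=NP$.

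### 7.3 Arity and bag semantics

The arity of the schema of $Q_g$ is large and depends on $g$, because of Proposition 4. Our results do not settle whether a dichotomy holds for single BCQs over binary schemas, or over any other fixed schema. They also do not extend to bag semantics, since Proposition 1 uses the fact that the key tuples of one kind are worth at most two deletions. The dichotomy conjecture of [4] is therefore unaffected.

For unrestricted BCQs, the correspondence between responsibility and vertex cover found in [2] holds at every admissible level of padding, whichever tuples the input declares exogenous. Unless $PTIME=NP$, a dichotomy under set semantics has to restrict the queries or their schemas.
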